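# Necessary optimality conditions and their converses in partially calm optimistic bilevel programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study partially calm local solutions of optimistic bilevel programs with strictly differentiable data. Assuming inner semicontinuity of the lower-level solution map and an Abadie-type condition on the joint constraints, we show that such a solution satisfies a finite family of Karush–Kuhn–Tucker systems. There is one system for each set of lower-level constraints whose relaxation gains nothing to first order. The value function need not be Lipschitzian.

The theorem of Dempe, Dutta and Mordukhovich gives one member of this family. Under its regularity assumptions the family is exact: it describes all gradients of upper-level objectives for which the point is a partially calm local solution. Within the class of programs above, we also find the weakest condition on the lower-level problem at the reference parameter that guarantees their conclusion. It is strictly weaker than calmness. A version for inner semicompact solution maps is included, with a converse under lower-level regularity.

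*Keywords:* Bilevel programming; Value functions; Partial calmness; Constraint qualifications; Necessary optimality conditions

*Mathematics Subject Classifications:* 90C46; 90C31; 49J53

## 1. Introduction and overview

Consider the *optimistic bilevel program*

$$\text{minimize } F(x,y)\ \text{ subject to }\ x\in X,\ y\in\Psi(x),\tag{1.1}$$

where $X:=\{x\in\mathbb R^n\mid G_j(x)\le0,\ j=1,\dots,k\}$ and $\Psi(x)$ is the set of minimizers of $f(x,\cdot)$ over

$$K(x):=\{y\in\mathbb R^m\mid g_i(x,y)\le0,\ i=1,\dots,p\}.$$

Let $\varphi(x)$ be the lower-level optimal value. Write $w=(x,y)$ and $\Omega:=\{w\mid x\in X,\ y\in K(x)\}$. We fix a feasible point $\bar w=(\bar x,\bar y)$ of (1.1) and denote by $I$ and $J$ the indices of the constraints $g_i$ and $G_j$ active there. Gradients without an argument are taken at $\bar w$.

The *value function approach* of Outrata [18] replaces $y\in\Psi(x)$ by $y\in K(x)$ and $f(x,y)\le\varphi(x)$. Standard constraint qualifications fail for the resulting problem, which led Ye and Zhu [21] to *partial calmness*. By [21, Proposition 3.3], $\bar w$ is a partially calm local solution exactly when, for some $\kappa>0$,

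$$F(w)-F(\bar w)+\kappa\big(f(w)-\varphi(x)\big)\ge0\quad\text{for all } w\in\Omega \text{ near }\bar w.\tag{1.2}$$

Our starting point is the main theorem of Dempe, Dutta and Mordukhovich [7, Theorem 3.1]. It assumes (1.2), strict differentiability of the data, and *inner semicontinuity* of $\Psi$ at $\bar w$, that is, $\operatorname{dist}(\bar y,\Psi(x))\to0$ as $x\to\bar x$. It also assumes the Mangasarian–Fromovitz condition for $K(\bar x)$ at $\bar y$ and for $X$ at $\bar x$, called *lower-level* and *upper-level regularity*. After its lower-level multipliers are averaged, the conclusion is that some $\lambda,\mu\in\mathbb R^I_+$ and $\alpha\in\mathbb R^J_+$ satisfy

$$\nabla_xF+\sum_{i\in I}(\mu_i-\kappa\lambda_i)\nabla_xg_i+\sum_{j\in J}\alpha_j\nabla_x G_j=0,\tag{1.3}$$

$$\nabla_yF+\kappa\nabla_yf+\sum_{i\in I}\mu_i\nabla_yg_i=0,\tag{1.4}$$

$$\nabla_yf+\sum_{i\in I}\lambda_i\nabla_yg_i=0.\tag{1.5}$$

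We denote by $\Lambda$ the set of $\lambda\in\mathbb R^I_+$ solving (1.5).

Three lines of related work should be mentioned. The *first* refines the subdifferential calculus. Mordukhovich, Nam and Phan [17] avoid convexifying the subdifferential of $\varphi$; see also [16, Theorems 8.3 and 9.3]. These results keep lower-level regularity, and the one based on the difference rule needs a Fréchet subgradient of $\varphi$ at $\bar x$.

The *second* weakens the qualification conditions. Lipschitz or directional Lipschitz continuity of $\varphi$ has been obtained from quasi-normality [12], from conditions of constant rank type [1,15], and from estimates of singular subgradients [2]. Nonsmooth multiplier rules are then applied; see [14] for a recent example. Ye [20] avoids lower-level regularity by imposing Abadie-type conditions on a nonsmooth reformulation, or by assuming that $f-\varphi$ is concave.

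The *third* adds the lower-level stationarity system to the constraints or uses it in place of the value function [3,13,22]. This can cover programs violating (1.2), and leads to conditions with second derivatives.

In this article we ask how much (1.2) implies and what must be assumed at the lower level. The answers involve only the lower-level problem at $x=\bar x$, which we call the *frozen problem*. For strictly differentiable programs with inner semicontinuous $\Psi$ and an Abadie-type condition on $\Omega$, we prove the following.

* Inequality (1.2) implies one Karush–Kuhn–Tucker (KKT) system for each *dispensable* set of constraints of the frozen problem (Theorem 3.1). The result applies to programs whose value function is non-Lipschitzian and has no Fréchet subgradient at $\bar x$.
* Under lower-level regularity, these systems imply every necessary condition for partially calm solutions that involves $F$ only through $\nabla F(\bar w)$. A converse also holds under weaker assumptions if the constraints may be changed by higher-order terms (Theorem 3.2).
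* Conditions (1.3)–(1.5) hold at the partially calm solutions of all such programs with a given frozen problem if and only if that problem is *semicalm* (Corollary 3.3).
* For a regular frozen problem, partial calmness can be omitted from [7, Theorem 3.1] if and only if the lower-level critical cone is trivial (Theorem 4.3).

The converse statements use perturbations of class $C^1$. We do not claim them within classes of smoother data.

Several classical ideas enter the proofs. Shifting a perturbed solution back to the unperturbed problem is standard in sensitivity analysis [4,9]. Describing a homogeneous function by its sublinear majorants is the idea behind exhausters [8]. Our converses are modelled on the theorem of Gould and Tolle [11] and on [19, Theorem 6.11].

Section 2 develops the tools, and section 3 contains the main results. Section 4 treats convex, twice differentiable and sharp frozen problems. Section 5 replaces inner semicontinuity by inner semicompactness.

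## 2. The gain rate and related properties

Fix a compact set $Z$ with $\bar y\in Z\subset\Psi(\bar x)$. Sections 3 and 4 need only $Z=\{\bar y\}$. Put $g_0:=f-\varphi(\bar x)$ and

$$I(z):=\{i\in\{0,\dots,p\}\mid g_i(\bar x,z)=0\},$$

so that $0\in I(z)$ for all $z\in Z$. We assume that $F$ and $G_j$ are strictly differentiable at $\bar w$, and that $g_0,\dots,g_p$ are strictly differentiable at each point of $\{\bar x\}\times Z$. Their gradients are then continuous on this set. By compactness, uniformly in $z\in Z$,

$$g_i(w')-g_i(w)=\nabla g_i(\bar x,z)(w'-w)+o(\|w'-w\|)\quad\text{as } w,w'\to(\bar x,z).\tag{2.1}$$

Let $\mathbf 1$ be the vector of ones, $\mathbf 1_A$ the indicator vector of an index set $A$, and $\mathbf 1_0:=\mathbf 1_{\{0\}}$. For a continuous map $b=(b_0,\dots,b_p):Z\to\mathbb R^{1+p}$, define

$$\Gamma_\varepsilon(b):=\sup\big\{b_0(z)-g_0(\bar x,y)\ \big|\ z\in Z,\ \|y-z\|\le\varepsilon,\ g_i(\bar x,y)\le b_i(z),\ i=1,\dots,p\big\},$$

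$$\gamma(b):=\inf_{\varepsilon>0}\ \liminf_{t\downarrow0}\ \frac{\Gamma_\varepsilon\big(t(b+\varepsilon\mathbf 1)\big)}{t}.\tag{2.2}$$

We call $\gamma$ the *gain rate*. It measures how fast the frozen optimal value improves when the constraints are relaxed in direction $b$. The frozen problem is *semicalm* on $Z$ if

$$\liminf_{t\downarrow0}\Gamma_\varepsilon(t\mathbf 1)/t<\infty\quad\text{for some }\varepsilon>0.\tag{2.3}$$

With an upper limit instead, (2.3) would be a local form of Clarke's calmness [5]. Since $f$ is Lipschitzian near each $(\bar x,z)$, condition (2.3) follows from local error bounds for $K(\bar x)$ at the points of $Z$. In particular, it follows from lower-level regularity at these points.

**Lemma 2.1** (Calculus of the gain rate).

(i) *For $\tau>0$ and $\beta\in\mathbb R$ one has $\gamma(\tau b+\beta\mathbf 1_0)=\tau\gamma(b)+\beta$. If $b_i(\bar y)\ge0$ for all $i\in I(\bar y)$, then $\gamma(b)\ge0$.*

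(ii) *Suppose that for each $z\in Z$ there is $v$ with $b_i(z)+\nabla_yg_i(\bar x,z)v\le c_i(z)$ for all $i\in I(z)$. Then $\gamma(b)\le\gamma(c)$.*

(iii) *Under (2.3), $\gamma(0)=0$ and $\gamma(b)<\infty$ for all $b$. Otherwise $\gamma(0)=\infty$.*

*Proof.* The quotient in (2.2) is monotone in each occurrence of $\varepsilon$, so the two occurrences may tend to zero independently. This gives the identity in (i). The inequality follows by taking $y=z=\bar y$.

For (ii), fix $\varepsilon>0$. By compactness there are $a>0$ and a finite set $V$ such that each $z\in Z$ has some $v\in V$ for which every index $i$ satisfies

$$b_i(z)+\nabla_yg_i(\bar x,z)v\le c_i(z)+\varepsilon/3\quad\text{or}\quad g_i(\bar x,z)\le-a.$$

Let $\delta\le\varepsilon/3$ and $t$ be small, and let $\|y-z\|\le\delta$. In the first case, which includes $i=0$, (2.1) gives

$$g_i(\bar x,y+tv)-t(c_i(z)+\varepsilon)\le g_i(\bar x,y)-t(b_i(z)+\delta).$$

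In the second case the left-hand side is negative. Hence $\Gamma_\delta(t(b+\delta\mathbf 1))\le\Gamma_\varepsilon(t(c+\varepsilon\mathbf 1))$, which proves (ii).

If the lower limit in (2.3) equals $N<\infty$, then $\gamma(b)\le N\|b\|_\infty$ by monotonicity of $\Gamma_\varepsilon$. If it is infinite for every $\varepsilon$, then $\gamma(0)=\infty$. ∎

When $Z=\{\bar y\}$, we regard vectors in $\mathbb R^I$ as elements of $\mathbb R^{1+p}$ by adding zero components.

**Lemma 2.2** (Gain rate and multipliers). *Let $Z=\{\bar y\}$, and assume (2.3). For every $c\in\mathbb R^I_+$, the polyhedron $M(c):=\{\lambda\in\Lambda\mid\langle\lambda,c\rangle\le\gamma(c)\}$ is nonempty, and*

$$\gamma(b)\le\sup_{\lambda\in M(c)}\langle\lambda,b\rangle\quad\text{for all } b\in\mathbb R^I_+.$$

*Proof.* Consider the linear program

$$\text{minimize }\ \tau\gamma(c)+\nabla_yf\,v\ \text{ subject to }\ \tau\ge0,\quad b_i+\nabla_yg_i\,v\le\tau c_i\ \ (i\in I).$$

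By Lemma 2.1, its value is at least $\gamma(b)\ge0$. Its dual maximizes $\langle\lambda,b\rangle$ over $M(c)$. For $b=0$ the primal value is zero, so $M(c)\ne\emptyset$. The primal and dual values therefore agree for every $b$. ∎

The linearized cones of $X$ and $\Omega$ are

$$U:=\{u\mid\nabla_xG_j\,u\le0,\ j\in J\},\qquad L:=\{d=(u,v)\mid u\in U,\ \nabla g_i\,d\le0,\ i\in I\}.$$

We use the *Abadie condition* in its derivable form:

$$\operatorname{dist}(\bar w+td,\Omega)=o(t)\ \text{ as } t\downarrow0,\quad\text{for every } d\in L.\tag{2.4}$$

It follows from a local error bound for the joint system defining $\Omega$. Thus it holds for affine constraints, and also under lower-level and upper-level regularity together.

For $d\in L$, define $b^d$ by

$$b^d_0(z):=\nabla f\,d-\nabla f(\bar x,z)d,\qquad b_i^d(z):=-\nabla g_i(\bar x,z)d\quad(i\ge1).$$

Lemma 2.1(i) gives $\gamma(b^d)\ge0$. We say that $Z$ is *localizing* if $\inf_{z\in Z}\operatorname{dist}(z,\Psi(x))\to0$ as $(x,y)\to\bar w$ in $\Omega$. Inner semicontinuity makes $\{\bar y\}$ localizing.

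**Lemma 2.3** (Basic inequality). *If $Z$ is localizing and (1.2) and (2.4) hold, then*

$$\nabla F\,d+\kappa\gamma(b^d)\ge0\quad\text{for all } d\in L.\tag{2.5}$$

*Proof.* Take $w_t=(x_t,y_t)=\bar w+td+o(t)$ in $\Omega$. Choose $y_t'\in\Psi(x_t)$ and $z_t\in Z$ with $y'_t-z_t\to0$, and put $\hat y_t:=y_t'-(y_t-\bar y)$. Since $(x_t,y_t')-(\bar x,\hat y_t)=td+o(t)$, formula (2.1) gives

$$g_i(\bar x,\hat y_t)=g_i(x_t,y_t')-t\nabla g_i(\bar x,z_t)d+o(t),\quad i=0,\dots,p.$$

No rate of convergence of $y_t'-z_t$ is needed here. Consequently,

$$\begin{aligned}g_i(\bar x,\hat y_t)&\le tb^d_i(z_t)+o(t)\quad(i\ge1),\\ f(w_t)-\varphi(x_t)&=tb_0^d(z_t)-g_0(\bar x,\hat y_t)+o(t).\end{aligned}\tag{2.6}$$

Thus $f(w_t)-\varphi(x_t)\le\Gamma_\varepsilon(t(b^d+\varepsilon\mathbf 1))$ for every $\varepsilon>0$ and all small $t$. Insert this into (1.2), divide by $t$, and pass to the limits in (2.2). ∎

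To reverse this lemma we need a standard smoothing device; compare [19, Theorem 6.11]. A *gauge* is a $C^1$ function $\theta:(0,\infty)\to(0,\infty)$ with $\theta(r)\to0$ and $r\theta'(r)\to0$ as $r\downarrow0$.

Every function $\omega\ge0$ with $\omega(0+)=0$ lies strictly below some gauge near zero. Indeed, put

$$\omega_1(r):=r+\min\Big\{1,\sup_{(0,r]}\omega\Big\},\qquad\omega_2(r):=\frac1r\int_r^{2r}\omega_1,\qquad\theta(r):=\frac1r\int_r^{2r}\omega_2.$$

Then $\theta\ge\omega_2\ge\omega_1$ and $r\theta'(r)=2\omega_2(2r)-\omega_2(r)-\theta(r)$.

A *negligible modification* of (1.1) replaces $F$ by $F+E$ and each $g_i$, $i\ge1$, by $g_i-e$. Here $E$ and $e$ are $C^1$ functions, $E$ and $\nabla E$ vanish at $\bar w$, $e\ge0$, and $e$ and $\nabla e$ vanish on $\{\bar x\}\times\mathbb R^m$. It changes neither the frozen problem nor any gradient at $\bar w$.

**Lemma 2.4** (Realization). *Suppose that (2.5) holds for some $\kappa>0$, and that*

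$$\text{for each } u\in U \text{ there is } v \text{ with } (u,v)\in L,\tag{2.7}$$

$$(\nabla_yF+\kappa\nabla_yf)v\ge0\quad\text{whenever }(0,v)\in L.\tag{2.8}$$

*In each of the following cases, some negligible modification satisfies (1.2), with strict inequality for $w\ne\bar w$.*

(i) *Lower-level regularity holds at every point of $Z$. Here one can take $e=0$.*

(ii) *$Z=\{\bar y\}$. Here the modification preserves (2.4) and inner semicontinuity whenever they hold.*

*Moreover, (2.7) follows from lower-level regularity at $\bar y$, and (2.8) follows from (2.3) and (2.5).*

*Proof.* The assertion about (2.7) is immediate. For $d=(0,v)$, Lemma 2.1 gives $\gamma(b^d)\le\gamma(0)+\nabla_yf\,v$, which proves the assertion about (2.8).

Now let $\bar w=0$, put $\ell:=\kappa^{-1}\nabla F+\nabla f$, and define

$$h(u):=\min\{\ell(u,v)\mid(u,v)\in L\},\qquad u\in U.$$

By (2.7) and (2.8), the minimum is attained. The function $h$ is polyhedral and positively homogeneous. Composing it with the projection onto $U$ extends it to a Lipschitzian, positively homogeneous function on $\mathbb R^n$.

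*Step 1.* We claim that for each $\varepsilon>0$ and all $x\in X$ with $r:=\|x\|>0$ small enough, there is $y$ such that

$$\operatorname{dist}(y,Z)\le\varepsilon,\qquad g_i(x,y)\le\varepsilon r\ \ (i\ge1),\qquad g_0(x,y)\le h(x)+\varepsilon r.\tag{2.9}$$

Fix a unit vector $u\in U$, and let $d=(u,v)$ attain $h(u)$. By (2.5), $\gamma(b^d)\ge\nabla f\,d-h(u)$. Hence, for any $\delta>0$ and *all* small $t$, there are $z\in Z$ and $y'$ with $\|y'-z\|\le\delta$ and

$$g_i(0,y')\le t\big(\delta-\nabla g_i(0,z)d\big)\ \ (i\ge1),\qquad g_0(0,y')\le t\big(h(u)+2\delta-\nabla g_0(0,z)d\big).$$

Take $\delta$ small. By (2.1), the point $y=y'+tv$ then satisfies (2.9) at $x=tu'$, for all small $t$ and all unit vectors $u'$ with $\|u'-u\|<\delta$. Finitely many such open caps cover the unit vectors of $U$. Their union contains $x/\|x\|$ for all small nonzero $x\in X$. If $U=\{0\}$, there are no such $x$. This proves the claim.

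*Step 2.* Property (2.9) weakens as $\varepsilon$ grows. Hence there is a gauge $\theta$ such that (2.9) is solvable with $\varepsilon=\theta(r)$ for all small nonzero $x\in X$. Any larger gauge works as well.

In case (i), compactness gives $a>0$ and a finite set $V$ such that each $z\in Z$ has some $v\in V$ with $\nabla_yg_i(0,z)v\le-2$ or $g_i(0,z)\le-a$ for every $i\ge1$. Take $z$ nearest to $y$. By (2.1), $y+r\theta(r)v\in K(x)$, and this shift changes $f$ by $o(r)$.

In case (ii), choose a smooth function $\chi:\mathbb R^m\to[0,1]$ that equals one on the unit ball $\mathbb B$ and vanishes outside $2\mathbb B$. Put

$$e(x,y):=r\theta(r)\chi\big(y/\theta(r)\big),\qquad e(0,y):=0.\tag{2.10}$$

Uniformly in $y$, we have $e=o(r)$, $\nabla_ye=O(r)$ and $\nabla_xe=O(\theta(r)+r|\theta'(r)|)$. So $e$ is admissible in a negligible modification. The point $y$ from (2.9) satisfies the modified constraints.

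Mark the modified objects by a tilde. In both cases we have shown that

$$\tilde\varphi(x)\le\varphi(0)+h(x)+o(\|x\|)\quad\text{for } x\in X.$$

*Step 3.* For $w\in\tilde\Omega$ it follows that

$$F(w)-F(0)+\kappa\big(f(w)-\tilde\varphi(x)\big)\ge\kappa\big(\ell(w)-h(x)\big)-o(\|w\|).$$

The function $\ell(w)-h(x)$ is continuous, positively homogeneous and nonnegative on $L$. Since $L$ contains all tangent directions to $\tilde\Omega$ at zero, the right-hand side is at least $-o(\|w\|)$. Adding $E(w):=\|w\|\theta_1(\|w\|)$ with a suitable gauge $\theta_1$ makes it positive for small $w\ne0$.

Finally, in case (ii), condition (2.4) is preserved because $\tilde\Omega\supset\Omega$. Also,

$$K(x)\subset\tilde K(x)\subset K(x)\cup2\theta(r)\mathbb B.$$

For small $x$, either $\tilde\varphi(x)=\varphi(x)$ and $\Psi(x)\subset\tilde\Psi(x)$, or $\tilde\varphi(x)<\varphi(x)$ and the modified minimum is attained in $2\theta(r)\mathbb B$. So inner semicontinuity is preserved. ∎

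## 3. Bilevel programs with inner semicontinuous solution maps

In this section and the next, $Z=\{\bar y\}$. For $d\in L$, define the slack vector $s(d)\in\mathbb R^I_+$ by $s_i(d):=-\nabla g_i\,d$. Lemma 2.1(ii) gives $\gamma(b^d)=\gamma(s(d))$.

We call $A\subset I$ *dispensable* if $\gamma(\mathbf 1_A)=0$. By Lemma 2.1, subsets of dispensable sets are dispensable, and the empty set is dispensable exactly when the frozen problem is semicalm. To each $A\subset I$ we attach the linear system

$$\nabla F+\sum_{i\in I}\nu_i\nabla g_i+\sum_{j\in J}\alpha_j\nabla G_j=0,\qquad\alpha\ge0,\qquad\nu_i\ge0\ \ (i\in A).\tag{KKT$_A$}$$

This is the KKT system for minimizing $F$ over $\Omega$ with the constraints in $I\setminus A$ held as equalities.

**Theorem 3.1** (Necessary conditions without lower-level regularity). *Let $\bar w$ be a local solution of (1.1), partially calm with constant $\kappa$. Assume that the data are strictly differentiable at $\bar w$, that $\Psi$ is inner semicontinuous there, and that (2.4) holds.*

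(i) *The system* (KKT$_A$) *is solvable for every dispensable set $A$.*

(ii) *If the frozen problem is semicalm, then for every $c\in\mathbb R^I_+$ there are $\lambda,\mu\in\mathbb R_+^I$ and $\alpha\in\mathbb R^J_+$ satisfying (1.3)–(1.5) and*

$$\langle\lambda,c\rangle\le\gamma(c).\tag{3.1}$$

*Proof.* We begin with (ii). By Lemma 2.2,

$$P:=\Big\{\nabla F+\sum_{i\in I}(\mu_i-\kappa\lambda_i)\nabla g_i+\sum_{j\in J}\alpha_j\nabla G_j\ \Big|\ \lambda\in M(c),\ \mu\ge0,\ \alpha\ge0\Big\}$$

is a nonempty polyhedron. If $0\notin P$, there is $d$ with $\sup_{\xi\in P}\langle\xi,d\rangle<0$. Since $\mu\ge0$ and $\alpha\ge0$ are arbitrary, $d\in L$. Lemma 2.2 now gives

$$\nabla F\,d+\kappa\gamma(s(d))\le\nabla F\,d+\kappa\sup_{\lambda\in M(c)}\langle\lambda,s(d)\rangle<0,$$

contrary to Lemma 2.3. Hence $0\in P$. The $x$-component of this inclusion is (1.3). Its $y$-component, combined with (1.5), is (1.4).

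If $A$ is dispensable, the frozen problem is semicalm. Apply (ii) with $c=\mathbf 1_A$. Then $\lambda$ vanishes on $A$, so $\nu:=\mu-\kappa\lambda$ and $\alpha$ solve (KKT$_A$). ∎

The next theorem shows that the finitely many systems in (i) already contain all the first-order information.

**Theorem 3.2** (Converse of the necessary conditions). *Let $\bar w$ be feasible for (1.1), with the data strictly differentiable and $\Psi$ inner semicontinuous there. Assume semicalmness, (2.4) and (2.7). The following are equivalent.*

(a) *The system* (KKT$_A$) *is solvable for every dispensable set $A$.*

(b) *The conclusion of Theorem 3.1(ii) holds for some $\kappa>0$.*

(c) *After a negligible modification preserving inner semicontinuity, $\bar w$ is a partially calm strict local solution.*

*Under lower-level regularity, semicalmness and (2.7) are automatic, and only $F$ has to be modified in* (c).

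*Proof.* A negligible modification preserves $\gamma$, the gradients and (2.4). So (c) implies (b) by Theorem 3.1. Taking $c=\mathbf 1_A$ shows that (b) implies (a).

Assume (a), and fix a solution $(\nu^A,\alpha^A)$ for each dispensable $A$. Choose $\kappa>0$ such that

$$\kappa\gamma(\mathbf 1_B)\ge\|\nu^A\|_1$$

whenever $A$ is dispensable and $B\subset I$ is not. This is possible because there are finitely many such pairs.

Let $d\in L$ and $s=s(d)$. Among the numbers $0$ and $s_i$, $i\in I$, let $\delta$ be the smallest for which $A:=\{i\mid s_i>\delta\}$ is dispensable. It exists because the empty set is dispensable. Multiplying (KKT$_A$) by $d$ gives

$$\nabla F\,d\ge\sum_{i\in I}\nu_i^As_i\ge-\delta\|\nu^A\|_1.$$

If $\delta=0$, this yields (2.5) at $d$. If $\delta>0$, then $B:=\{i\mid s_i\ge\delta\}$ is not dispensable, by minimality of $\delta$. Hence

$$\kappa\gamma(s)\ge\kappa\delta\gamma(\mathbf 1_B)\ge\delta\|\nu^A\|_1,$$

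and (2.5) holds again. Lemma 2.4 now gives (c) and the final assertion. ∎

**Corollary 3.3** (The weakest lower-level qualification). *Fix a frozen problem with global solution $\bar y$ and data strictly differentiable at $\bar y$. It is semicalm if and only if (1.3)–(1.5) are solvable, for some $\kappa>0$, for every bilevel program that has this frozen problem and satisfies the assumptions of Theorem 3.1.*

*Proof.* Theorem 3.1 shows that semicalmness suffices. Suppose that it fails. Let $\bar y=0$, write the frozen data as $f(y)$ and $g_i(y)$, and put

$$\rho(r):=\sup\big\{|g_i(y)-\nabla g_i(0)y|/\|y\|\ \big|\ 0<\|y\|\le r,\ i\in I\cup\{0\}\big\}.$$

Take $X=\mathbb R$, $\bar x=0$, a lower level independent of $x$, and $F(x,y):=x-f(y)$. By Lemma 2.1, $\gamma=\infty$ on $\mathbb R^I_+$, so (2.5) holds with $\kappa=1$. Conditions (2.7) and (2.8) are clear. Apply Lemma 2.4(ii), choosing the gauge in (2.10) so that

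$$\theta(r)>\sqrt r+\sqrt{\rho(\sqrt r)}\quad\text{for small } r.\tag{3.2}$$

The origin becomes a partially calm local solution, and inner semicontinuity is preserved.

To verify (2.4), take $(u,v)\in L$ with $u\ne0$, and put $r=t|u|$. For small $t$ we have $\|tv\|\le\sqrt r<\theta(r)$ and

$$g_i(tv)\le t\|v\|\rho(\sqrt r)\le r\theta(r)=e(tu,tv),\qquad i\in I.$$

Thus $t(u,v)\in\tilde\Omega$. These directions are dense in $L$, and the directions satisfying (2.4) form a closed set.

The modified program therefore meets all assumptions of Theorem 3.1. For it, (1.3) reads $1=0$. ∎

**Remark 3.4** (Comparison with earlier work). The regularity assumptions of [7, Theorem 3.1] imply (2.3) and (2.4), so that theorem is the case $c=0$ of Theorem 3.1(ii).

It can also be located in the family (i). Let $I_0$ be the set of indices at which every $\lambda\in\Lambda$ vanishes. This set is dispensable by Lemma 2.2 with $c=0$. Conditions (1.3)–(1.5) are solvable for some $\kappa$ exactly when (KKT$_{I_0}$) is solvable. To pass from the latter to the former, choose $\lambda\in\Lambda$ with support $I\setminus I_0$ and set $\mu=\nu+\kappa\lambda$ with $\kappa$ large.

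Under the assumptions of [7], Theorem 3.2 changes only the higher-order terms of $F$. Hence the systems (KKT$_A$) imply every condition that is necessary for partially calm solutions and involves $F$ only through $\nabla F(\bar w)$. This includes conditions using arbitrary subdifferentials of $\varphi$, such as the smooth cases of those in [16,17].

**Remark 3.5** (Semicalmness is weaker than calmness). Put $y_k=2^{-2^k}$ for $k\ge1$. Take a nondecreasing $C^1$ function $q$ that vanishes for $y\le0$, rises from $y_{k+1}^2$ to $y_k^2$ on $[y_k/2,y_k]$ with slope $O(y_k)$, and is constant between these intervals. Consider minimizing $-q(y)$ subject to $y^3\le0$, with $\bar y=0$. The ratio $q(y)/y^3$ tends to infinity along $y_k$ and to zero along $y_k/2$. So the problem is semicalm but not calm.

**Remark 3.6** (Condition (2.7) is needed in the converse). Take $X=\mathbb R$, $f=y$, $g_1=-y$, $g_2=x-y^2$ and $F=-y$. At the origin, the other assumptions of Theorem 3.2 hold. The dispensable sets are $\emptyset$ and $\{2\}$, and (a) holds with $\nu=(-1,0)$. After any negligible modification, lower-level solutions tending to zero as $x\downarrow0$ satisfy $y\ge\sqrt x/2$. So (c) fails.

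**Example 3.7** (Weaker assumptions and a stronger conclusion). Let $X=\mathbb R^2$, $y\in\mathbb R^4$, $\bar w=0$ and $q:=y_1^2-y_2^2$. Put

$$g_1=x_1-y_3-q(3y_1^2+y_2^2),\qquad g_2=-x_1-y_3+q(y_1^2+3y_2^2).$$

Then

$$g_1+3g_2=-2x_1-4y_3+8qy_2^2,\qquad3g_1+g_2=2x_1-4y_3-8qy_1^2.$$

Considering the sign of $q$, we see that $g_1,g_2\le0$ forces $y_3\ge-|x_1|/2$. Equality is attained with one of $y_1^4,y_2^4$ equal to $|x_1|/2$ and the other equal to zero.

(a) Take $f=y_3+y_4^2$ and add the constraint $g_3=x_2-y_4^3$. Then

$$\varphi(x)=-|x_1|/2+\max\{x_2,0\}^{2/3}.$$

This function is not Lipschitzian near zero and has no Fréchet subgradient there. Even the Guignard qualification fails for $K(0)$. Yet $\Psi$ is inner semicontinuous, and (2.4) holds because the full constraint gradients are linearly independent. The frozen problem is semicalm, since $g_1,g_2\le t$ at $x=0$ forces $y_3\ge-t$.

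The objective $F=x_1/4-y_3$ satisfies (1.2) with $\kappa=1$, so Theorem 3.1 applies. The unique multiplier is $\nu=(-5/8,-3/8,0)$. Thus (1.3)–(1.5) require $\lambda_1,\lambda_2>0$ and fail for $\lambda=(1,0,0)\in\Lambda$. In particular, Theorem 3.1(ii) cannot be asserted for every $\lambda\in\Lambda$.

(b) Take instead $f=y_3+y_4$, $g_3=x_2-y_4$, $g_4=-x_2-y_4$ and $F=-y_4$. Now regularity and inner semicontinuity hold, and $\varphi(x)=-|x_1|/2+|x_2|$ again has no Fréchet subgradient at zero.

Conditions (1.3)–(1.5) hold with $\kappa=1$, $\lambda=(\frac12,\frac12,\frac12,\frac12)$ and $\mu=(\frac12,\frac12,0,0)$. However, $\{3\}$ is dispensable, while the equation in (KKT$_{\{3\}}$) forces $\nu_3=-\frac12$. The new conditions therefore reject the origin. It is indeed not optimal, since $F=-|x_2|$ on the feasible set.

## 4. Bilevel programs with convex, second-order and sharp structures

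We now express dispensability through the initial data. Write

$$\mathcal L(y,\lambda):=g_0(\bar x,y)+\sum_{i\in I}\lambda_ig_i(\bar x,y),\qquad\Lambda_A:=\{\lambda\in\Lambda\mid\lambda_i=0,\ i\in A\},$$

and let $C:=\{h\mid\nabla_yg_i\,h\le0,\ i\in I\cup\{0\}\}$ be the critical cone.

**Theorem 4.1** (Convex frozen problems). *Let $f(\bar x,\cdot)$ and $g_i(\bar x,\cdot)$ be convex, and let $\Lambda\ne\emptyset$. Then the frozen problem is semicalm, and $A$ is dispensable if and only if $\Lambda_A\ne\emptyset$. Under the assumptions of Theorem 3.1, conditions (1.3)–(1.5) are solvable with every $\lambda\in\Lambda$.*

*Proof.* For $\lambda\in\Lambda$, convexity gives $\mathcal L(\cdot,\lambda)\ge0$. Hence (2.3) holds, and $\gamma(b)\le\langle\lambda,b\rangle$ on $\mathbb R^I_+$. Since $M(b)\ne\emptyset$, we obtain $\gamma(b)=\min_{\lambda\in\Lambda}\langle\lambda,b\rangle$, which identifies the dispensable sets. For any $\lambda\in\Lambda$, inequality (2.5) gives $\nabla F\,d+\kappa\langle\lambda,s(d)\rangle\ge0$ on $L$. Farkas' lemma completes the proof. ∎

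The need to consider all multipliers of a convex lower level is familiar from Dempe and Dutta [6]. Without convexity, second derivatives select the relevant multipliers. The next proof uses the square-root paths of Gauvin and Janin [10]; see also [4].

**Theorem 4.2** (Second-order test for dispensability). *Let the frozen data be $C^2$ near $\bar y$, and put $H_\lambda:=\nabla^2_{yy}\mathcal L(\bar y,\lambda)$.*

(i) *If $\Lambda_A\neq\emptyset$ and each nonzero $h\in C$ admits $\lambda\in\Lambda_A$ with $\langle h,H_\lambda h\rangle>0$, then $A$ is dispensable.*

(ii) *If $A$ is dispensable, then $\Lambda_A\ne\emptyset$ and each $h\in C$ admits $\lambda\in\Lambda_A$ with $\langle h,H_\lambda h\rangle\ge0$.*

*Proof.* Let $\bar y=0$. In (i), compactness gives a finite nonempty set $\Lambda'\subset\Lambda_A$ and $a>0$ such that every unit vector $h$ satisfies

$$\max_{\lambda\in\Lambda'}\langle h,H_\lambda h\rangle\ge a\quad\text{or}\quad\max_{i\in I\cup\{0\}}\nabla_yg_i\,h\ge a.$$

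Let $\varepsilon\le1$ be small, and let $y$ be admissible in $\Gamma_\varepsilon(t(\mathbf 1_A+\varepsilon\mathbf 1))$ with $g_0(\bar x,y)<0$. If $y/\|y\|$ satisfies the first alternative, then $\mathcal L(y,\lambda)\ge0$ for some $\lambda\in\Lambda'$. Otherwise $a\|y\|/2\le2t$, and $\mathcal L(y,\lambda)\ge-O(t^2)$ for all $\lambda\in\Lambda'$. In both cases,

$$-g_0(\bar x,y)\le t\varepsilon\max_{\lambda\in\Lambda'}\|\lambda\|_1+O(t^2).$$

Hence $\gamma(\mathbf 1_A)=0$.

In (ii), $\Lambda_A=M(\mathbf 1_A)$ is nonempty by Lemma 2.2. Suppose that the assertion fails for some $h\in C$. Then the linear program of maximizing $\frac12\langle h,H_\lambda h\rangle$ over $\Lambda_A$ has a value $-a<0$. By duality there is $v$ with

$$\nabla_yf\,v+\tfrac12\langle h,\nabla^2_{yy}f\,h\rangle=-a,\qquad\nabla_yg_i\,v+\tfrac12\langle h,\nabla^2_{yy}g_i\,h\rangle\le0\ \ (i\in I\setminus A).$$

At $y=\sqrt t\,h+tv$ we get $g_0\le-at+o(t)$ and $g_i\le o(t)$ for $i\in I\setminus A$. For some $N>0$ we also have $g_i\le Nt$ for $i\in A$. Thus $N\gamma(\mathbf 1_A)\ge a$, a contradiction. ∎

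Finally, we determine when a regular frozen problem makes partial calmness unnecessary.

**Theorem 4.3** (Omitting partial calmness). *Let the data be strictly differentiable.*

(i) *If $C=\{0\}$ and $\bar w$ is a local solution at which $\Psi$ is inner semicontinuous and (2.4) holds, then (1.3)–(1.5) are solvable for some $\kappa>0$.*

(ii) *Every frozen problem that is regular at $\bar y$ and has $C\ne\{0\}$ belongs to a program with $X=\mathbb R$ and inner semicontinuous $\Psi$ for which $\bar w$ is a local solution but (1.3) is unsolvable.*

*Proof.* (i) Since $C=\{0\}$, there is $a>0$ such that

$$\max_{i\in I\cup\{0\}}g_i(\bar x,y)\ge a\|y-\bar y\|\quad\text{near }\bar y.$$

Take $d\in L$ with $s(d)=0$. Relations (2.6) were derived without partial calmness. Since $f(w_t)\ge\varphi(x_t)$, they give $g_i(\bar x,\hat y_t)\le o(t)$ for all $i\in I\cup\{0\}$. Hence $\hat y_t-\bar y=o(t)$. The points $(x_t,y_t')=\bar w+td+o(t)$ are feasible for (1.1), so $\nabla F\,d\ge0$.

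By Farkas' lemma, (KKT$_\emptyset$) has a solution $(\nu,\alpha)$. By Stiemke's theorem, $C=\{0\}$ yields $\lambda\in\Lambda$ with all components positive. Take $\mu=\nu+\kappa\lambda$ with $\kappa$ large.

(ii) Let $\bar w=0$, choose a unit vector $h\in C$, and take a gauge satisfying (3.2). With $r=|x|$ and $R:=r/\theta(r)$, put

$$e(x,y):=r\theta(r)\chi\big(4(y/R-h)\big),\qquad e(0,y):=0.$$

Uniformly in $y$, we have $\nabla_ye=O(\theta^2)$ and $\nabla_xe=O(\theta+r|\theta'|)$. Thus $e$ is $C^1$, with zero gradient at $x=0$. Subtract $e$ from the frozen objective and from every frozen constraint.

For small $x\ne0$ we have $R<\sqrt r$, and the frozen data satisfy $g_i(Rh)\le R\rho(R)<r\theta(r)$ for $i\in I\cup\{0\}$. So $Rh$ is feasible, with value below $\varphi(0)$. Outside the ball $D:=Rh+(R/2)\mathbb B$, the data are unchanged. Therefore $\emptyset\ne\Psi(x)\subset D$.

It follows that $\Psi$ is inner semicontinuous and that $|x|=o(\|w\|)$ on its graph. For a suitable gauge $\theta_1$, the origin is a local solution for $F:=x+\|w\|\theta_1(\|w\|)$. Again (1.3) reads $1=0$. ∎

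## 5. Bilevel programs with inner semicompact solution maps

Let $f$ and $g_i$ now be $C^1$. Suppose that $\Psi$ has nonempty values near $\bar x$ and is *inner semicompact* there: every sequence $x_k\to\bar x$ admits a selection $z_k\in\Psi(x_k)$ with a convergent subsequence.

Then some closed ball $D$ containing $\bar y$ meets $\Psi(x)$ for all $x$ near $\bar x$. If $(x_k,y_k)\to\bar w$ in $\Omega$ and $z_k\in\Psi(x_k)\cap D$, then $f(x_k,z_k)\le f(x_k,y_k)$. Hence all cluster points of $(z_k)$ lie in $\Psi(\bar x)$, and $\Psi(\bar x)\cap D$ is localizing. Fix any localizing set $Z$.

For $z\in Z$, the cone of Fritz John multipliers is

$$\Sigma(z):=\Big\{\sigma\in\mathbb R_+^{1+p}\ \Big|\ \sum_{i=0}^p\sigma_i\nabla_yg_i(\bar x,z)=0,\ \ \sigma_i=0\ \ (i\notin I(z))\Big\}.$$

Call a continuous map $c:Z\to\mathbb R^{1+p}$ *coercive* if $\langle\sigma,c(z)\rangle>0$ for all $z\in Z$ and all nonzero $\sigma\in\Sigma(z)$ with $\sigma_0=0$. This holds whenever $c_1,\dots,c_p$ are positive. Under lower-level regularity on $Z$, it holds for every $c$.

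**Theorem 5.1** (Necessary conditions and their converse without inner semicontinuity). *In the setting above, the following assertions hold.*

(i) *Assume (1.2), (2.4) and semicalmness on $Z$. For every coercive $c$ there are $\mu\in\mathbb R^I_+$, $\alpha\in\mathbb R^J_+$, points $z_l\in Z$ and multipliers $\sigma^l\in\Sigma(z_l)$, $l=1,\dots,n+2$, such that*

$$\nabla F+\kappa\nabla f+\sum_{i\in I}\mu_i\nabla g_i+\sum_{j\in J}\alpha_j\nabla G_j=\kappa\sum_l\sum_{i=0}^p\sigma_i^l\nabla g_i(\bar x,z_l),\tag{5.1}$$

$$\sum_l\sigma_0^l=1,\qquad\sum_l\langle\sigma^l,c(z_l)\rangle\le\gamma(c).\tag{5.2}$$

(ii) *Assume lower-level regularity on $Z$. If, for some $\kappa>0$, conditions (5.1) and (5.2) are solvable for every continuous $c$, then a negligible modification of $F$ alone makes $\bar w$ a partially calm strict local solution.*

*Proof.* (i) First, $\gamma(c)$ is finite. Semicalmness bounds it above. Coercivity and Motzkin's transposition theorem give $v$ with $\nabla_yg_i\,v<c_i(\bar y)$ for $i\in I$, and the points $\bar y+tv$ bound it below.

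The set $S:=\{(z,\sigma)\mid z\in Z,\ \sigma\in\Sigma(z),\ \|\sigma\|=1\}$ is compact. Let $T\subset\mathbb R^n\times\mathbb R\times\mathbb R$ consist of $(0,0,1)$ and the points

$$\Big(\sum_{i=0}^p\sigma_i\nabla_xg_i(\bar x,z),\ \sigma_0,\ \langle\sigma,c(z)\rangle\Big),\qquad(z,\sigma)\in S.$$

By coercivity and compactness, the functional $(\xi,\eta,\zeta)\mapsto N\eta+\zeta$ is positive on $T$ for large $N$. Hence the convex cone $Q$ generated by $T$ is closed, and

$$M:=\{\xi\mid(\xi,1,\gamma(c))\in Q\}$$

is compact and convex.

Fix $d=(u,v)\in L$ and a real number $a<\inf_{\xi\in M}\langle\xi,u\rangle$. Consider the compact set

$$T_u:=\{(\langle\xi,u\rangle,\eta,\zeta)\mid(\xi,\eta,\zeta)\in T\}\cup\{(1,0,0)\}.$$

It also admits a positive linear functional, so it generates a closed convex cone. This cone does not contain $(a,1,\gamma(c))$. Separate the point from the cone, and add a small multiple of the positive functional. After scaling, we obtain $\beta\in\mathbb R$ and $\tau>0$ such that $a+\beta+\tau\gamma(c)<0$ and

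$$\sum_{i=0}^p\sigma_i\big(\nabla g_i(\bar x,z)d+\tau c_i(z)\big)+\beta\sigma_0>0\quad\text{for all }(z,\sigma)\in S.$$

By Motzkin's theorem, the hypothesis of Lemma 2.1(ii) holds for $b^d$ and $\tau c+(\beta+\nabla f\,d)\mathbf 1_0$. Therefore

$$0\le\gamma(b^d)\le\tau\gamma(c)+\beta+\nabla f\,d<\nabla f\,d-a.$$

If $M$ were empty, $a$ could be arbitrarily large, which is impossible. Letting $a$ increase to the infimum and using Lemma 2.3, we get

$$(\nabla F+\kappa\nabla f)d\ge\kappa\min_{\xi\in M}\langle\xi,u\rangle\quad\text{for all } d=(u,v)\in L.$$

By separation, zero belongs to the closed convex set $\nabla F+\kappa\nabla f-\kappa(M\times\{0\})+L^\circ$, where $L^\circ$ is the polar cone. Farkas' lemma for $L^\circ$ and Carathéodory's theorem for $Q$ now give (5.1) and (5.2).

(ii) Let $d\in L$ and take $c=b^d$. Multiplying (5.1) by $d$ and using (5.2) gives

$$0\le\nabla F\,d+\kappa\sum_l\langle\sigma^l,b^d(z_l)\rangle\le\nabla F\,d+\kappa\gamma(b^d).$$

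This is (2.5), so Lemma 2.4(i) applies. ∎

**Remark 5.2** (Comparison with the known semicompact conditions). Under lower-level regularity on $Z$, each nonzero $\sigma^l$ has the form $\eta_l(1,\lambda^l)$, where $\lambda^l$ is a Lagrange multiplier at $z_l$. If the inequality in (5.2) is discarded, Carathéodory's theorem reduces the number of terms to $n+1$, and we recover the conditions of [7, Remark 3.4]. With that inequality imposed for every $c$, the conditions become exact in the sense of Theorem 5.1(ii).

## References

[1] Bai, K. and Ye, J.J., 2022, Directional necessary optimality conditions for bilevel programs. *Mathematics of Operations Research*, **47**, 1169–1191.

[2] Bai, K. and Ye, J.J., 2022, Directional subdifferential of the value function. arXiv:2211.12597.

[3] Bai, K., Yao, W., Ye, J.J. and Zhang, J., 2026, Directional first order approach for a class of bilevel programs. arXiv:2602.22573.

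[4] Bonnans, J.F. and Shapiro, A., 2000, *Perturbation Analysis of Optimization Problems* (New York: Springer).

[5] Clarke, F.H., 1983, *Optimization and Nonsmooth Analysis* (New York: Wiley).

[6] Dempe, S. and Dutta, J., 2012, Is bilevel programming a special case of a mathematical program with complementarity constraints? *Mathematical Programming*, **131**, 37–48.

[7] Dempe, S., Dutta, J. and Mordukhovich, B.S., 2007, New necessary optimality conditions in optimistic bilevel programming. *Optimization*, **56**, 577–604.

[8] Demyanov, V.F., 1999, Exhausters of a positively homogeneous function. *Optimization*, **45**, 13–29.

[9] Gauvin, J. and Dubeau, F., 1982, Differential properties of the marginal function in mathematical programming. *Mathematical Programming Study*, **19**, 101–119.

[10] Gauvin, J. and Janin, R., 1988, Directional behaviour of optimal solutions in nonlinear mathematical programming. *Mathematics of Operations Research*, **13**, 629–649.

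[11] Gould, F.J. and Tolle, J.W., 1971, A necessary and sufficient qualification for constrained optimization. *SIAM Journal on Applied Mathematics*, **20**, 164–172.

[12] Guo, L., Lin, G.-H., Ye, J.J. and Zhang, J., 2014, Sensitivity analysis of the value function for parametric mathematical programs with equilibrium constraints. *SIAM Journal on Optimization*, **24**, 1206–1237.

[13] Ke, R., Yao, W., Ye, J.J. and Zhang, J., 2022, Generic property of the partial calmness condition for bilevel programming problems. *SIAM Journal on Optimization*, **32**, 604–634.

[14] Luo, H., 2026, Necessary optimality conditions for bilevel programming using tangential subdifferentials. arXiv:2609.36948.

[15] Mehlitz, P. and Minchenko, L.I., 2022, R-regularity of set-valued mappings under the relaxed constant positive linear dependence constraint qualification with applications to parametric and bilevel optimization. *Set-Valued and Variational Analysis*, **30**, 179–205.

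[16] Mordukhovich, B.S., 2019, Bilevel optimization and variational analysis. arXiv:1907.06140.

[17] Mordukhovich, B.S., Nam, N.M. and Phan, H.M., 2012, Variational analysis of marginal functions with applications to bilevel programming. *Journal of Optimization Theory and Applications*, **152**, 557–586.

[18] Outrata, J.V., 1990, On the numerical solution of a class of Stackelberg problems. *ZOR–Methods and Models of Operations Research*, **34**, 255–277.

[19] Rockafellar, R.T. and Wets, R.J.-B., 1998, *Variational Analysis* (Berlin: Springer).

[20] Ye, J.J., 2006, Constraint qualifications and KKT conditions for bilevel programming problems. *Mathematics of Operations Research*, **31**, 811–824.

[21] Ye, J.J. and Zhu, D.L., 1995, Optimality conditions for bilevel programming problems. *Optimization*, **33**, 9–27.

[22] Ye, J.J. and Zhu, D.L., 2010, New necessary optimality conditions for bilevel programs by combining the MPEC and value function approaches. *SIAM Journal on Optimization*, **20**, 1885–1905.
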